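# Identifying Weighted Automata and Recurrent Neural Networks from Few Sequence Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral algorithm of Rabusseau, Li and Precup learns a linear second-order recurrent neural network (2-RNN) from sequences of lengths $L$, $2L$ and $2L+1$, provided that the Hankel block indexed by words of length $L$ has full rank. We determine all sets of lengths that can play this role. A set is sufficient if and only if it contains two lengths of at least $2L$ and its lengths of at least $L$ have differences with greatest common divisor one. In particular, all lengths below $2L$ together with one arbitrarily large length are not sufficient. We then show that this obstruction disappears once the large length exceeds $2L$ by a margin linear in the number of hidden units, and that a linear margin is necessary. Finally, almost every network can be recovered from the single length $2L+2$, up to one unavoidable scalar.

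## 1 Introduction

A recurrent model defines a function on sequences of every length, but it is trained on only some of them. For weighted finite automata (WFAs), the classical guarantees assume data at all lengths up to some horizon [3, 4]. Rabusseau, Li and Precup [1] showed that WFAs and linear 2-RNNs are equivalent, and their learning algorithm needs much less. If the prefixes and suffixes of length exactly $L$ form a complete basis, the three lengths $L$, $2L$ and $2L+1$ determine the target.

This leads to a question that, to our knowledge, has not been asked: *under the same assumption, which sets of lengths determine a linear 2-RNN?* It is a question about length generalization with unlimited noiseless data, so a negative answer applies to every learning algorithm.

Periodicity is one obstruction: changing the sign of the transition tensor changes nothing on even lengths. One might expect it to be the only one once the data contain sufficiently long sequences. We show that there is exactly one more. *Two networks of the same size, both satisfying the assumption, can agree on every length below $2L$ and on any one prescribed larger length, and disagree on all the others.* Such networks must grow with the prescribed length, and we determine the order of the length beyond which they cannot exist.

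**Summary of contributions.** We *characterize the sufficient sets of lengths* and give a spectral algorithm that works for all of them (Section 3). For an insufficient set, we identify exactly which lengths of at least $2L$ it still determines. We then *describe every network of the target's size that fits one long length* (Section 4). With $n$ hidden units, a margin of $2n+1$ over $2L$ suffices when some input has an invertible transition matrix. In general the margin is controlled by the length of the algebra of transition matrices, which is $O(n\log n)$ by [14] and $O(n)$ by the recent preprint [15]. For almost every target, a margin of $2$ suffices.

**Related work.** The closest results are those of [1] and its extended version [2]. Short observation windows for generic hidden Markov models are studied in [5], where marginalization supplies all shorter lengths for free. Our algorithm iterates the classical skeleton identity for low rank matrices [6]. The main content of our characterization is the converse: on lengths of at least $2L$, no other inference is valid for all targets.

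Linear 2-RNNs are uniform matrix product states with boundary vectors, and we use the standard fact that two minimal tensor trains for one tensor differ by a change of basis at each position [7]. With periodic boundary conditions, the transition matrices are determined up to similarity and scale by one system size of a few times the *injectivity length*, the least length at which their products span all matrices [8]. Ambiguities caused by periodicity are described in [9]. The injectivity length may be infinite, and it can be $n^2-n$ even when a transition matrix is invertible [10, Example 1]. Theorem 3 uses the assumption of [1] in its place and needs only a linear margin. The transformations in that theorem are analogous to twists of graded algebras [11]. A linear stabilization bound related to our Lemma 3 is known for multiplicative domains of unital quantum channels [12], which are closed under adjoints. The subspace intersection in Theorem 4 is modeled on the intersection property of [13].

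*All proofs are deferred to the supplementary material.*

## 2 Preliminaries

We write $\Sigma=\{1,\dots,d\}$, $|w|$ for the length of a word $w\in\Sigma^*$, and $M^\dagger$ for the pseudo-inverse of a matrix $M$. States are row vectors, and $L\ge1$ throughout.

**Linear 2-RNNs.** A linear 2-RNN, or *network*, with $n$ hidden units consists of an initial state $\alpha\in\mathbb R^{1\times n}$, transition matrices $A_\sigma\in\mathbb R^{n\times n}$ for $\sigma\in\Sigma$, and an output matrix $\Omega\in\mathbb R^{n\times p}$. It maps $x_1,\dots,x_k\in\mathbb R^d$ to $\alpha A(x_1)\cdots A(x_k)\Omega$, where $A(x)=\sum_\sigma x_\sigma A_\sigma$. By multilinearity, its behavior on length $k$ is determined by its values on one-hot inputs,
$$f(w)=\alpha A_w\Omega,\qquad A_w=A_{w_1}\cdots A_{w_k}.$$
We therefore work with the WFA function $f$. Two networks *agree on length $k$* if their functions coincide on $\Sigma^k$.

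Let $\mathcal A^k$ be the span of the matrices $A_w$ with $|w|=k$. The network is *primitive* if $\mathcal A^k=\mathbb R^{n\times n}$ for some $k\ge1$.

**Hankel tensors.** The tensor $\mathcal H^{(k)}$ lists the values of $f$ on $\Sigma^k$. With probability one, it can be recovered from $d^k$ noiseless Gaussian examples of length $k$ [1, proof of Theorem 4].

Let $P_i$ be the matrix with rows $\alpha A_u$ for $|u|=i$, and let $S_j$ be the matrix with column blocks $A_v\Omega$ for $|v|=j$. Then $H_{i,j}=P_iS_j$ is a reshaping of $\mathcal H^{(i+j)}$.

**Complete networks.** A network is *$L$-complete* if $\operatorname{rank}H_{L,L}=n$, that is, if $P_L$ and $S_L$ both have rank $n$. This is the assumption of [1, Theorem 3], which recovers such a network from $\mathcal H^{(L)}$, $\mathcal H^{(2L)}$ and $\mathcal H^{(2L+1)}$.

A set $\Lambda$ of lengths *forces* a length $k$ if, for all $d$ and $p$, any two $L$-complete networks that agree on every length in $\Lambda$ also agree on $k$. The set is *sufficient* if it forces every length.

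One could instead compare an $L$-complete target with all networks having at most as many units. Our results are the same under this reading, by Lemma 1 and because our counterexamples have equal sizes.

## 3 A Characterization of the Sufficient Sets of Lengths

For a set $\Lambda$ of lengths, let $\gamma$ be the greatest common divisor of the differences between elements of $\Lambda\cap[L,\infty)$.

**Theorem 1.** *A length $k\ge2L$ outside $\Lambda$ is forced by $\Lambda$ if and only if*

1. *$\Lambda$ contains at least two lengths of at least $2L$, and*
2. *$k$ is congruent modulo $\gamma$ to the elements of $\Lambda\cap[L,\infty)$.*

*The set $\Lambda$ is sufficient if and only if condition 1 holds and $\gamma=1$.*

Lengths thus fall into three ranges. Those below $L$ never help to make a set sufficient. Those in $[L,2L)$ can remove a periodic ambiguity, but cannot start an extrapolation. Those of at least $2L$ can do both.

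For instance, any two consecutive lengths of at least $2L$ are sufficient, so the dataset of length $L$ in [1] is redundant. The set $\{L,2L+1,2L+3\}$ is sufficient exactly when $L$ is even. The set of all lengths up to $2L+1$ except $2L$ is not sufficient.

The positive direction rests on the skeleton identity
$$H_{i,j}=H_{i,t}\,H_{s,t}^\dagger\,H_{s,j}\qquad(s,t\ge L,\ \ i,j\ge0).\tag{1}$$
It computes the Hankel tensor of length $k_1-k_2+k_3$ from those of lengths $k_1,k_2,k_3$ whenever
$$k_1,k_3\ge L,\qquad 2L\le k_2\le k_1+k_3.\tag{2}$$
Indeed, we can then write $k_2=s+t$ with $L\le t\le k_1$ and $L\le s\le k_3$, and take $i=k_1-t$ and $j=k_3-s$.

> **Algorithm 1: Spectral learning from a sufficient set of lengths**
>
> **Input:** $L$ and the tensors $\mathcal H^{(k)}$ for $k$ in a finite sufficient set $\Lambda$.
>
> 1. While three known lengths satisfy (2) and give a new length $k_1-k_2+k_3\le3\max\Lambda$, compute its tensor by (1).
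> 2. Apply [1, Theorem 3] to $\mathcal H^{(L)}$, $\mathcal H^{(2L)}$ and $\mathcal H^{(2L+1)}$.

The loop runs at most $3\max\Lambda$ times. In tensor train format, (1) joins the first $i$ cores of one train to the last cores of another through a matrix of size at most $n\times n$, obtained by contracting the given trains. Ranks do not grow, so the algorithm uses polynomially many arithmetic operations in $n,d,p$ and $\max\Lambda$.

The necessity of condition 1 follows from a more precise statement.

**Theorem 2.** *For every $L\ge1$ and $\ell\ge2L$, there are two $L$-complete networks, with scalar output and the same number of units, that agree on length $k$ if and only if $k<2L$ or $k=\ell$.*

The two networks even share their transition matrices. They differ only in their initial states and outputs.

## 4 Learning from a Single Long Length

For any $c\ne0$, the function $w\mapsto c^{|w|-\ell}f(w)$ needs no more units than $f$ and agrees with it on length $\ell$. We now ask what other ambiguities one length can leave when the target is fixed.

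### 4.1 A Linear Margin Suffices

Let $\lambda$ be the least integer such that the target's matrices $A_w$ with $|w|\le\lambda$ span all the $A_w$. Define
$$\kappa=\begin{cases}2n+1&\text{if }A(x)\text{ is invertible for some }x,\\ 2\lambda+n+2&\text{otherwise.}\end{cases}$$
Every set of $n\times n$ matrices satisfies $\lambda\le2n\log_2n+4n$ [14], and the preprint [15] gives $\lambda=O(n)$. These two results are used only to estimate $\kappa$.

**Theorem 3.** *Let $(\alpha,A,\Omega)$ be an $L$-complete network with $n$ units computing $f$, and let $\ell\ge2L+\kappa$. A network $(\beta,B,\Omega')$ with at most $n$ units agrees with it on length $\ell$ if and only if there are invertible $n\times n$ matrices $(X_t)_{t\in\mathbb Z}$ such that*
$$\beta=\alpha X_0,\qquad X_tB_\sigma=A_\sigma X_{t+1}\ \text{ for all }t,\sigma,\qquad X_\ell\,\Omega'=\Omega.\tag{3}$$
*In that case:*

1. *$f(w)=\beta B_wX_{|w|}^{-1}\Omega$ for every word $w$.*
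2. *For some integer $e\ge0$, the networks agree on a length $k\ge L$ exactly when $k\in\ell+e\mathbb Z$.*
3. *If the target is primitive, the second network computes $c^{|w|-\ell}f(w)$ for some $c\ne0$.*

By part 1, a network of the right size that fits one long length has learned the hidden dynamics at every length. Only its output matrix needs to be refitted for each new length. By part 2, once $\Lambda$ contains a length of at least $2L+\kappa$, the condition $\gamma=1$ alone determines the target. Since $n\le d^L$, this also shows that the input dimension in Theorem 2 must grow with $\ell$ when $L$ is fixed.

The margin cannot be sublinear.

**Proposition 1.** *For every $n\ge2$, there is a primitive $1$-complete network with $n$ units and an invertible $A(x)$ for which part 3 of Theorem 3 fails at every length $1\le\ell\le n-1$.*

### 4.2 Recovering Generic Networks

For typical targets, the tensor of length $\ell-1$ can be read off from that of length $\ell$. Consider the following linear conditions on an unknown tensor $\mathcal G$ with the shape of $\mathcal H^{(\ell-1)}$, whose reshapings we denote by $G_{i,j}$:
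$$\operatorname{col}G_{\ell-L,L-1}\subseteq\operatorname{col}H_{\ell-L,L},\qquad \operatorname{row}G_{L-1,\ell-L}\subseteq\operatorname{row}H_{L,\ell-L}.\tag{4}$$
Here col and row denote column and row spaces. The conditions involve only $\mathcal H^{(\ell)}$.

**Theorem 4.** *Let $d\ge2$ and $n\le d^L$. Outside a proper algebraic set of parameters, a network with $n$ units is $L$-complete and has the following properties for every $\ell\ge2L+2$. The solutions of (4) are exactly the multiples of $\mathcal H^{(\ell-1)}$. Every network with at most $n$ units that agrees with it on length $\ell$ computes $c^{|w|-\ell}f(w)$ for some $c\ne0$.*

To learn such a target, solve (4), fix the scale with one example of length $\ell-1$ with nonzero output, and run Algorithm 1 on $\{\ell-1,\ell\}$. One dataset and one extra example therefore suffice.

## 5 Conclusion and Future Directions

Under the fixed-length rank assumption, the sufficient sets of lengths have an exact arithmetic description, and a single matrix identity yields an algorithm for all of them. One length that exceeds $2L$ by a linear margin determines the network up to the transformations (3).

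Three questions remain. We have not determined the best constant in the margin. We do not know whether Theorem 4 already holds at length $2L+1$. Finally, our results concern exact data, and different sufficient sets may behave very differently under noise.

## References

[1] G. Rabusseau, T. Li, D. Precup. Connecting weighted automata and recurrent neural networks through spectral learning. AISTATS, 2019. arXiv:1807.01406.

[2] T. Li, D. Precup, G. Rabusseau. Connecting weighted automata, tensor networks and recurrent neural networks through spectral learning. arXiv:2010.10029.

[3] J. W. Carlyle, A. Paz. Realizations by stochastic finite automata. *J. Comput. Syst. Sci.*, 1971.

[4] M. Fliess. Matrices de Hankel. *J. Math. Pures Appl.*, 1974.

[5] Q. Huang, R. Ge, S. Kakade, M. Dahleh. Minimal realization problems for hidden Markov models. arXiv:1411.3698.

[6] S. Goreinov, E. Tyrtyshnikov, N. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 1997.

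[7] D. Pérez-García, F. Verstraete, M. Wolf, J. I. Cirac. Matrix product state representations. *Quantum Inf. Comput.*, 2007.

[8] A. Molnár, J. Garre-Rubio, D. Pérez-García, N. Schuch, J. I. Cirac. Normal projected entangled pair states generating the same state. *New J. Phys.*, 2018.

[9] G. De las Cuevas, J. I. Cirac, N. Schuch, D. Pérez-García. Irreducible forms of matrix product states: theory and applications. *J. Math. Phys.*, 2017.

[10] M. Sanz, D. Pérez-García, M. Wolf, J. I. Cirac. A quantum version of Wielandt's inequality. *IEEE Trans. Inf. Theory*, 2010.

[11] J. J. Zhang. Twisted graded algebras and equivalences of graded categories. *Proc. London Math. Soc.*, 1996.

[12] S. Jaques, M. Rahaman. Spectral properties of tensor products of channels. *J. Math. Anal. Appl.*, 2018.

[13] M. Fannes, B. Nachtergaele, R. Werner. Finitely correlated states on quantum spin chains. *Commun. Math. Phys.*, 1992.

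[14] Y. Shitov. An improved bound for the lengths of matrix algebras. *Algebra & Number Theory*, 2019.

[15] A linear upper bound in Paz's length conjecture. Preprint, arXiv:2612.41381.

---

# Supplementary Material

## A Proofs

### A.1 Two Preliminary Lemmas

**Lemma 1.** *Consider an $L$-complete network with $n$ units.*

1. *For every $k$, the rows of the matrices $A_w$ with $|w|=k$ together span $\mathbb R^n$, and so do their columns.*
2. *$P_t$ and $S_t$ have rank $n$ for all $t\ge L$, and (1) holds.*
3. *A network with at most $n$ units that agrees with it on a length $\ell\ge2L$ has exactly $n$ units and is $L$-complete.*

*Proof.* Each row of $P_L$ is a combination of the rows of some $A_\sigma$, so $\sum_\sigma\mathbb R^nA_\sigma=\mathbb R^n$. Induction gives the claims about rows and about $P_t$. Those about columns and $S_t$ are symmetric. For $s,t\ge L$ we then have $(P_sS_t)^\dagger=S_t^\dagger P_s^\dagger$, so the right side of (1) equals $P_iS_j$.

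For part 3, the two networks share $H_{L,\ell-L}$ and $H_{\ell-L,L}$, which have rank $n$. Hence the second network's matrices $P_L$ and $S_L$ have rank at least $n$. ∎

Call a scalar function *$L$-reachable* if it is computed by a network whose $P_L$ has full column rank, and *$L$-observable* if it is computed by one whose $S_L$ has full row rank. Reversing all words exchanges these properties. The next lemma lets us build counterexamples from functions that each have only one of them.

**Lemma 2.** *Let $h'$ be $L$-reachable and $h$ be $L$-observable. Over a larger alphabet, there are two $L$-complete networks with the same transition matrices whose functions differ by $h'-h$, extended by zero to words containing a new letter.*

*Proof.* Let $(\alpha',A',\omega')$ and $(\alpha,A,\omega)$ be networks witnessing the two properties. Form a state space with three blocks: the first network, one extra *hub* state, and the second network. An old letter $\sigma$ acts as $A'_\sigma\oplus0\oplus A_\sigma$.

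Add a loop at the hub, an edge from each state of the first block to the hub, and an edge from the hub to each state of the last block. Each of these edges has weight one and its own new letter.

Let $f_0$ be the function with initial vector $(\alpha',1,0)$ and output vector $(0,1,\omega)$. No edge enters the first block or leaves the last. Changing the output vector to $(\omega',1,\omega)$ therefore gives $f_0+h'$. Changing instead the initial vector to $(\alpha',1,\alpha)$ gives $f_0+h$.

In both networks, $L-1$ loops followed by one edge out of the hub produce the basis vectors of the hub and of the last block. Modulo these vectors, the old words of length $L$ span the first block. Thus $P_L$ has full column rank. The symmetric argument applies to $S_L$. ∎

### A.2 Proof of Theorem 2

By Lemma 2, it suffices to find an $L$-observable $h$ and an $L$-reachable $h'$ that agree on exactly the stated lengths.

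We write scalar functions as formal sums of words, multiplied by concatenation. The part of $h$ of length $k$ is $h_k$, and the *residual* $u^{-1}h$ is the function $v\mapsto h(uv)$. We use the following criterion. Suppose that a finite family of series spans a space that contains $h$ and is closed under residuals, and that the parts of length $L$ of its members are linearly independent. Taking the members as states then shows that $h$ is $L$-observable.

**Construction.** Let $M=\{L,\dots,2L-1\}$. The alphabet consists of the distinct letters $x_1,x_2,y,z$ and $a_{m,i},b_{m,i}$ for $m\in M$ and $1\le i\le\ell$. Define the nonempty words
$$a_m=a_{m,\ell-m}\cdots a_{m,1},\qquad b_m=b_{m,1}\cdots b_{m,\ell-m},$$
and put $a=\sum_{m\in M}a_m$.

Let $\theta$ be a series supported on lengths below $2L$, with $\theta_k=z^k$ for $0\le k<L$. Its coefficients on lengths in $M$ will be chosen generically. Set $\theta_k=0$ for $k<0$, and define:

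- $\psi$ as the part of $(1-a)\theta$ of length below $2L$;
- $\eta_m$ as the sum of the empty word and all prefixes of length at least $2L-m$ of the infinite word $b_m^\infty=b_{m,1}\cdots b_{m,\ell}\,yyy\cdots$;
- $\pi$ as the sum of all proper prefixes of the words $a_m$ that have length at least $2L$.

Since $a$ has no constant term, there is a unique series $h$ with
$$h=\sum_{k<L}\psi_k+\sum_{m\in M}\psi_m\eta_m+\pi+ah.\tag{5}$$
On lengths below $2L$, this reads $(1-a)h=(1-a)\theta$. Hence
$$h_k=\theta_k\qquad(k<2L).\tag{6}$$
On length $\ell$, it gives $h_\ell=\sum_m\psi_mb_m+\sum_ma_mh_m$. Substituting $\psi_m=\theta_m-\sum_{m'}a_{m'}\theta_{m+m'-\ell}$ yields
$$h_\ell=\sum_{m\in M}(\theta_mb_m+a_m\theta_m)-\sum_{m,m'\in M}a_{m'}\,\theta_{m+m'-\ell}\,b_m.\tag{7}$$

**Observability.** Consider three finite families of series:

- **(I)** the residuals $u^{-1}h$ with $|u|<L$;
- **(II)** the series $v\eta_m$ with $|v|\le m-L$, the residuals of $\eta_m$ by its first $i$ letters $b_{m,1}\cdots b_{m,i}$ for $1\le i<\ell$, and the series $\sum_{j\ge0}y^j$;
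- **(III)** the series $u^{-1}\pi+vh$ for each factorization $a_m=uv$ with $|u|\ge L$ and $v$ nonempty.

Their span is closed under residuals. The residual of a member of (II) by a letter is zero or in (II). That of a member of (III) is zero, in (III), or equal to $h$. It remains to consider $u^{-1}h$ for $|u|=L$, where (5) gives
$$u^{-1}h=\sum_{m\in M}(u^{-1}\psi_m)\eta_m+u^{-1}(\pi+ah).$$
The sum lies in the span of (II). The last term is in (III) if $u$ is a proper prefix of some $a_m$, is in (I) if some $a_m$ is a prefix of $u$, and is zero otherwise.

The part of length $L$ of each member of (II) and (III) is a single word:

| Member | Part of length $L$ |
|---|---|
| $v\eta_m$ | $v\,b_{m,1}\cdots b_{m,L-\lvert v\rvert}$ |
| residual of $\eta_m$ by $i$ letters | letters $i+1,\dots,i+L$ of $b_m^\infty$ |
| $\sum_jy^j$ | $y^L$ |
| $u^{-1}\pi+vh$ | the first $L$ letters of $vzzz\cdots$ |

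The first row uses $L-|v|\ge2L-m$. The last row uses $|u|+L\ge2L$ when $|v|>L$, and (6) when $|v|\le L$.

These words are distinct. Those of the first row end in some $b_{m,j}$ with $j\le L$, from which $m$ and then $v$ can be read. Those of the second row end in $y$ or in some $b_{m,j}$ with $j>L$, and are identified by their first letter $b_{m,i+1}$. Those of the last row end in $z$ or an $a$-letter, and are also identified by their first letter. None of the words ends in $x_1$ or $x_2$.

Let $q$ be the alphabet size. Evaluate (I) on the $2q^{L-1}$ words $v$ of length $L$ that end in $x_1$ or $x_2$. By (6), this gives the matrix $(\theta(uv))_{u,v}$. It has $1+q+\dots+q^{L-1}\le2q^{L-1}$ rows, and its entries are distinct free coefficients of $\theta$. For generic $\theta$ it therefore has full row rank. The parts of length $L$ of all three families are then independent, and $h$ is $L$-observable.

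**The mirror image.** Apply the same construction to the reversal of $\theta$, with the letters $a_{m,i}$ and $b_{m,i}$ exchanging roles, and reverse the result. For generic $\theta$, this gives an $L$-reachable series $h'$. The right sides of (6) and (7) are unchanged by this operation. Hence $h$ and $h'$ agree below $2L$ and on length $\ell$.

Finally, let $k\ge2L$ with $k\ne\ell$. Let $w$ be $z^L$ followed by the first $k-L$ letters of $b_L^\infty$. Only $\psi_L\eta_L$ contributes to $h(w)$ in (5), so $h(w)=\theta(z^L)$, which is generically nonzero.

By the mirror image of (5), a word of length at least $2L$ in the support of $h'$ either begins with $y$ or an $a$-letter, or ends with some $b_{m,\ell-m}$. The word $w$ begins with $z$ and ends with $y$ or $b_{L,k-L}$. Since $k\ne\ell$, we get $h'(w)=0$. ∎

### A.3 Proof of Theorem 1

**Sufficiency.** By (1), the set of forced lengths is closed under $(k_1,k_2,k_3)\mapsto k_1-k_2+k_3$, subject to (2). Take $\ell>\ell'\ge2L$ in $\Lambda$ and put $\delta=\ell-\ell'$.

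Choosing $(k_1,k_2)=(\ell,\ell')$ or $(\ell',\ell)$ moves any forced length $k_3\ge L$ to $k_3\pm\delta$, whenever the result is nonnegative. Thus, if one length of at least $L$ in a residue class modulo $\delta$ is forced, all such lengths are. Call these classes *filled*.

Given three filled classes, choose representatives $k_1\in[2L+\delta,2L+2\delta)$ and $k_2,k_3\in[2L,2L+\delta)$. They satisfy (2), and $k_1-k_2+k_3\in[2L,2L+3\delta)$. The filled classes are therefore closed under $k_1-k_2+k_3$, so they form a coset of a subgroup of $\mathbb Z/\delta\mathbb Z$. This coset contains the classes of $\Lambda\cap[L,\infty)$. Hence every $k\ge L$ with $k\equiv\ell\pmod\gamma$ is forced.

If $\gamma=1$, the triple $(L,2L,L+k)$ also forces each $k<L$. Since $2L+3\delta\le3\ell$, the same argument proves the correctness of Algorithm 1.

**Necessity of condition 1.** If it fails, then $\Lambda\subseteq[0,2L)\cup\{\ell\}$ for some $\ell\ge2L$ with $\ell\ne k$. Theorem 2 shows that $k$ is not forced.

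**Necessity of condition 2.** Suppose that $\gamma\ge2$ and $\Lambda\cap[L,\infty)\subseteq r+\gamma\mathbb Z$. Take the graph on $\mathbb Z/\gamma\mathbb Z\times\{0,\dots,L\}$ with an edge $(i,j)\to(i+1,j')$ whenever $j'\le j+1$. Give each edge its own letter, and call $j$ the level of $(i,j)$.

Let $h$ be the indicator of the walks from $(0,0)$ to level $L$, and let $h'$ be that of the walks from level $0$ to $(r,L)$. Every vertex has a walk of length exactly $L$ to level $L$, and the word of this walk identifies the vertex. Thus $h$ is $L$-observable. Symmetrically, $h'$ is $L$-reachable.

Both functions vanish below length $L$. On a length $k\ge L$, their supports are the walks from $(0,0)$ to $(k,L)$ and the walks from $(r-k,0)$ to $(r,L)$. These sets are nonempty, and they coincide exactly when $k\equiv r\pmod\gamma$. Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 3

A *chain* is a sequence of matrices $Y_t$, indexed by an interval of integers, such that $Y_tA_\sigma=A_\sigma Y_{t+1}$ for all $\sigma$. It satisfies $Y_tQ=QY_{t+i}$ for $Q\in\mathcal A^i$ whenever both indices are in range.

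**Lemma 3.** *For an $L$-complete network, every chain $Y_1,\dots,Y_N$ with $N\ge\kappa$ extends to a chain indexed by $\mathbb Z$. If one term is invertible, all are.*

*Proof.* **Invertible case.** Let $C\in\mathcal A^1$ be invertible, with characteristic polynomial $\sum_{i=0}^nc_iz^i$. Extend the sequence in both directions by the rule $Y_tC=CY_{t+1}$.

Fix $\sigma$ and put $D_t=Y_tA_\sigma-A_\sigma Y_{t+1}$, so that $D_1=\dots=D_{2n}=0$. We have
$$C^iD_{t+i-j}C^j=Y_{t-j}\,C^iA_\sigma C^j-C^iA_\sigma C^j\,Y_{t+i+1}.$$
Multiply by $c_ic_j$ and sum. By the Cayley–Hamilton theorem, the first term vanishes on summing over $i$, and the second on summing over $j$. Thus
$$\sum_{i,j=0}^nc_ic_j\,C^iD_{t+i-j}C^j=0\qquad(t\in\mathbb Z).$$
The terms with extreme indices are $c_0C^nD_{t+n}$ and $c_0D_{t-n}C^n$, and $c_0\ne0$. So $2n$ consecutive zeros propagate in both directions, and every $D_t$ vanishes.

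**General case.** We first show that
$$\mathcal A^n\subseteq\mathcal A^{n+1}+\dots+\mathcal A^{n+\lambda+1}.\tag{8}$$
Let $\mathcal J$ be the algebra $\sum_{i\ge1}\mathcal A^i$ and let $\mathcal N$ be its radical. A nilpotent algebra of $n\times n$ matrices satisfies $\mathcal N^n=0$. The semisimple quotient $\mathcal J/\mathcal N$ equals its own powers, so $\mathcal J=\mathcal N+\mathcal J^{n+1}$. Taking $n$th powers gives $\mathcal J^n\subseteq\mathcal J^{n+1}$. By the definition of $\lambda$, the right side of (8) equals $\mathcal J^{n+1}$, which proves (8).

Put $k=\lambda+n+1$ and $s=N+1-k$, so that $s\ge\lambda+2$. We seek $Y_{N+1}$ with
$$A_wY_{N+1}=Y_sA_w\qquad(|w|=k).\tag{9}$$
Take any row vectors $x_w$ with $\sum_{|w|=k}x_wA_w=0$, and set $e_t=\sum_wx_wY_tA_w$. The system (9) is solvable provided that $e_s=0$ for every such choice. For $1\le t<s$, we already have $e_t=(\sum_wx_wA_w)Y_{t+k}=0$.

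Write $A_w=\sum_{j=0}^\lambda W_{w,j}$ with $W_{w,j}\in\mathcal A^j$, and let $u_j=\sum_wx_wW_{w,j}$. Then $e_t=\sum_ju_jY_{t+j}$ for $1\le t\le s$. Consequently, for $0\le i\le\lambda+1$ and $Q\in\mathcal A^{n+i}$,
$$e_{s-i}\,Q=\sum_{j=0}^\lambda u_j\,Q\,Y_{s+n+j}.$$
All indices lie between $s-\lambda-1\ge1$ and $s+n+\lambda=N$.

The right side is a linear function of $Q$ that does not depend on $i$. It vanishes on $\mathcal A^{n+i}$ for $1\le i\le\lambda+1$, hence on $\mathcal A^n$ by (8). So $e_s\mathcal A^n=0$, and Lemma 1 gives $e_s=0$.

With $Y_{N+1}$ as in (9), every word $w$ of length $k-1$ satisfies
$$A_wY_NA_\sigma=Y_sA_wA_\sigma=A_wA_\sigma Y_{N+1}.$$
By Lemma 1, $Y_NA_\sigma=A_\sigma Y_{N+1}$. Repeating this extends the chain forward indefinitely. Transposing the matrices and reversing time extends it backward.

**Invertibility.** If $Y_t$ is invertible, then $\sum_\sigma\mathbb R^nA_\sigma Y_{t+1}=\sum_\sigma\mathbb R^nY_tA_\sigma=\mathbb R^n$, so $Y_{t+1}$ is invertible. Transposition gives the other direction. ∎

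*Proof of the theorem.* Condition (3) implies $\beta B_w=\alpha A_wX_{|w|}$. This gives agreement on length $\ell$, as well as part 1.

Conversely, suppose that the networks agree on length $\ell$. By Lemma 1, the second has $n$ units and is $L$-complete. Denote its prefix and suffix matrices by $P'_t$ and $S'_t$.

For $L\le t\le\ell-L$, the products $P_tS_{\ell-t}=P'_tS'_{\ell-t}$ are two rank factorizations of one matrix. Hence $P'_t=P_tX_t$ with $X_t$ invertible. Appending a letter to the prefixes gives
$$X_tB_\sigma=A_\sigma X_{t+1}\qquad(L\le t<\ell-L).\tag{10}$$
It follows that $Y_t=X_{t+1}X_t^{-1}$, for $L\le t<\ell-L$, is a chain with $\ell-2L\ge\kappa$ terms.

Extend it by Lemma 3, and extend $X$ to $\mathbb Z$ by $X_{t+1}=Y_tX_t$. Left multiplication by the invertible matrix $Y_t$ turns (10) at $t$ into (10) at $t+1$. So (10) holds for all $t$. For $|u|=L$ we get $\beta B_u=\alpha A_uX_L=\alpha X_0B_u$, and Lemma 1 gives $\beta=\alpha X_0$. Agreement on length $\ell$ now reads $P_\ell X_\ell\Omega'=P_\ell\Omega$, which completes (3).

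For part 2, let $k\ge L$ and put $\Delta_t=X_{t+k}-X_{t+\ell}$. The networks agree on length $k$ exactly when $\Delta_0\Omega'=0$. In that case $\Delta_{-L}B_v\Omega'=A_v\Delta_0\Omega'=0$ for all $|v|=L$, so $\Delta_{-L}=0$. The relations $\Delta_tB_\sigma=A_\sigma\Delta_{t+1}$ and Lemma 1 then give $\Delta_t=0$ for all $t$. Thus the networks agree on length $k$ exactly when $k-\ell$ is a period of $X$. The periods form a subgroup $e\mathbb Z$ of $\mathbb Z$.

For part 3, suppose that $\mathcal A^k$ contains every matrix. Then $Y_tQ=QY_{t+k}$ for all $Q$, so each $Y_t$ is scalar. The chain relation makes these scalars equal to one constant $c\ne0$. Hence $X_t=c^tX_0$ and $\beta B_w\Omega'=c^{|w|-\ell}f(w)$. ∎

### A.5 Proof of Proposition 1

Take the cycle $0\to1\to\dots\to n-1\to0$ with a loop at $0$. Give each edge its own letter, and set all edge, initial and output weights to one. This network is $1$-complete. It is primitive because the graph is strongly connected and has a loop. The sum of the matrices of the cycle edges is invertible.

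For $1\le\ell\le n-1$, form a second network by giving weight $2$ to the edge $n-1\to0$ and initial weight $1/2$ to the vertices $n-\ell,\dots,n-1$. A walk of length $\ell$ uses that edge once if it starts at one of these vertices, and never otherwise. So the networks agree on length $\ell$.

They also both take the value $1$ on every power of the loop, which would force $c=1$. But their values on the full cycle starting at $0$ are $1$ and $2$. ∎

### A.6 Proof of Theorem 4

Set $C=A_2A_1^{-1}$, $C'=A_1^{-1}A_2$ and $x=\alpha A_1^L$. We use two conditions:

- **(G1)** The network is $L$-complete.
- **(G2)** $A_1$ is invertible, $C$ has distinct eigenvalues, and the vectors $x(C^iC'-C'C^i)$ for $1\le i<n$ are linearly independent.

Each condition fails on an algebraic set defined over the rationals. To show that these sets are proper, it suffices to give one complex example for each condition.

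For (G1), let $\zeta$ be a primitive $(d^n-1)$th root of unity and let $D=\operatorname{diag}(\zeta,\zeta^d,\dots,\zeta^{d^{n-1}})$, whose diagonal entries are distinct. Let $\Pi$ be the cyclic permutation matrix with $\Pi D=D^d\Pi$, and take $A_\sigma=D^{\sigma-1}\Pi$. The words of length $L$ give the matrices $D^j\Pi^L$ for $0\le j<d^L$. With all entries of $\alpha$ and $\Omega$ equal to one, $P_L$ and $S_L$ have rank $n$ by the Vandermonde determinant.

For (G2), let $C$ be the diagonal matrix of the $n$th roots of unity, let $A_1$ be the Fourier matrix, and let $A_2=CA_1$. Then $C'$ is a cyclic permutation matrix. Choose $\alpha$ so that $x=(1,\dots,1)$. A diagonal matrix $T$ satisfies $xTC'=xC'T$ only if it is scalar, which gives the required independence.

Now assume (G1) and (G2). The right sides of (4) are $\operatorname{col}P_{\ell-L}$ and $\operatorname{row}S_{\ell-L}$, so $\mathcal H^{(\ell-1)}$ is a solution.

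Let $\mathcal G$ be any solution. For $t\in\{L,L+1\}$, the columns of $G_{t,\ell-1-t}$ lie in $\operatorname{col}P_t$ and its rows lie in $\operatorname{row}S_{\ell-1-t}$. Since $\ell\ge2L+2$, both factors have rank $n$. Hence there are unique matrices $T_t$ with
$$G_{t,\ell-1-t}=P_tT_tS_{\ell-1-t}.$$
Comparing the two reshapings gives $T_LA_\sigma=A_\sigma T_{L+1}$. So $T=T_L$ commutes with $C$, and is therefore a polynomial in $C$ of degree below $n$.

Apply the row condition in (4) to the prefix consisting of $L-1$ copies of the letter $1$. It gives a vector $\xi$ with $\alpha A_1^{L-1}A_\sigma T=\xi A_\sigma$ for all $\sigma$. Eliminating $\xi$ between $\sigma=1$ and $\sigma=2$ yields $xTC'=xC'T$. By (G2), $T$ is scalar, so $\mathcal G$ is a multiple of $\mathcal H^{(\ell-1)}$.

Finally, a network with at most $n$ units that agrees with the target on length $\ell$ is $L$-complete. Its tensor of length $\ell-1$ is a nonzero solution of (4), say $c^{-1}\mathcal H^{(\ell-1)}$. It thus agrees with $c^{|w|-\ell}f(w)$ on lengths $\ell-1$ and $\ell$, and on all lengths by Theorem 1. ∎

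## B Bases of Mixed Lengths

The supplementary material of [1] also treats a larger class of networks, for which the prefixes and suffixes of length *at most* $L$ form a complete basis. For that class there is no freedom in the choice of lengths.

**Proposition 2.** *A set $\Lambda$ distinguishes all functions in this larger class if and only if it contains $\{0,1,\dots,2L+1\}$.*

*Proof.* These lengths contain every Hankel entry used by the spectral algorithm, so they suffice [1, Appendix B]. Conversely, we give for each $m\le2L+1$ two functions in the class that differ only on length $m$.

For $m=0$, take the series $\sigma$ and $1+\sigma$, where $\sigma$ is a letter.

For $m\ge1$, choose $j$ such that $j$ and $m-j-1$ both lie in $[0,L]$. Take a path $0\to1\to\dots\to m$ with initial state $0$ and final state $m$. Add edges $0\to i$ for $i>j$ and $i\to m$ for $i\le j$, allowing parallel edges, and give each edge its own letter.

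With or without the path edge $j\to j+1$, every state can be reached from $0$, and can reach $m$, in at most $L$ steps. Both automata therefore belong to the class. The only accepting walk through that edge is the original path, so their functions differ on a single word of length $m$. ∎
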